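# Monitoring Relative Keys: From log t to (log t)^{1/3} for Fixed Conformity Below One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An α-conformant relative key explains a prediction by a set of features that determines it on an α-fraction of a context. When the context is a stream of t instances over n features and keys may only grow, the best known polynomial-time competitive ratio is O(log n · log t). For every fixed α < 1, we improve this to O(log² n + (log² n · log t)^{1/3}) on long streams. Our algorithm is randomized, runs in polynomial time and never violates the conformity bound. The ratio is in expectation, on a stream fixed in advance, against the best offline sequence of growing keys. For n ≤ t ≤ 2^{n^{1/16}}, we prove it optimal up to a factor O(log log t), even with unlimited computation. For fixed α < 1, we also show that the optimal deterministic ratio is Θ(min{n, √n · log t}) when t ≥ n³, and we bound the batch approximation ratio independently of the context size. When the instances come from a known universe, we give a deterministic polylogarithmic ratio for every α.

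## 1 INTRODUCTION

A client of a blackbox model sees only the instances it submits and the predictions it receives. An and Cao [2] proposed to explain predictions from this record alone, which they call the *context*. A *relative key* for an instance x₀ is a set of features such that the instances of the context that agree with x₀ on them share its prediction. An *α-conformant* key may fail on a fraction ε = 1 − α of the context.

Their guarantees weaken as the context grows. For a stored context **I**, their key is within a factor ln(α|**I**|) of the smallest. For a stream of t instances over n features, their randomized algorithm is O(log n · log t)-competitive when α = 1. The same ratio for every α follows from Gupta and Levin [9], and Levin [12] recently proved it nearly optimal for α = 1. We ask whether it remains optimal once α < 1.

**Example 1:** Suppose that a lender has seen a million applications with 20 features, and that its current key has just become invalid. If α = 1, the key has one counterexample, and after a repair it may fail again on the next application. If α = 0.99, it has more than 10,000 counterexamples. Each differs from x₀ somewhere, so a single feature removes more than 500 of them. □

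**Using the tolerance.** Thus a repair creates slack proportional to t. The slack loses its value as the stream grows, so it must be renewed. Our algorithm balances the cost of renewal against the cost of random sampling, and handles small optima by enumeration. The balance gives a cube root, and our lower bound shows that this exponent is the right one.

**Contributions.** Our results are the following.

- Our main result improves Theorem 5 of [2] and the bound from [9] to O(log n · min{log 2t, log(n/ε) + (log t / log n)^{1/3}}). This is asymptotically smaller whenever t is superpolynomial in n/ε. It is optimal up to O(log log t) when α is bounded away from 0 and n ≤ t ≤ 2^{n^{1/16}} (Sections 3 and 5.1).
- In the batch ratio of [2, Theorem 2], we replace α|**I**| by min{α|**I**|, αn/ε} (Section 4).
- For α < 1 bounded away from 0 and t ≥ n³, we show that the optimal deterministic ratio is Θ(min{n, √(n/ε) · log t}). For α = 1 it is linear in n [2, Theorem 4] (Section 5.2).
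- For a known universe of m instances, we give a deterministic ratio O(log m · log n + log t) for every α. Theorem 6 of [2] covers α = 1 (Section 5.3).

## 2 PRELIMINARY AND RELATED RESEARCH

**Keys as covers.** Fix a model M, an instance x₀ and features 1, …, n, where n ≥ 2. Let **I**_t = (x₁, …, x_t), with repeated instances counted separately. We write log for log₂ and set n/0 = ∞.

Call s a *conflict* if M(x_s) ≠ M(x₀). Its set S_s consists of the features on which x_s and x₀ differ. This set is nonempty because M is a function. A feature set E *covers* s if E ∩ S_s ≠ ∅, and *misses* s otherwise. Let U_t(E) be the set of conflicts s ≤ t that E misses. Then E is an α-conformant key relative to **I**_t, or *conformant at time t*, exactly when

$$|U_t(E)|\le b_t:=\lfloor \varepsilon t\rfloor .$$

Every sequence of nonempty sets S_s can occur. Take x₀ = 0, let M test whether its input is 0, and let x_s be the indicator vector of S_s. If instances must be distinct, multiply x_s by s.

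**Prior work.** These problems are forms of partial set cover.

*(a) Batch covering.* Slavík [15] proved that the greedy ratio is ln u − ln ln u + O(1) when u elements must be covered. Moshkov, Piliszczuk and Zielosko [14] studied closely related partial decision rules. Their bounds include size-independent ones, which compare with an optimum held to a stricter conformity bound.

*(b) Online covering.* For α = 1, key monitoring is online set cover, which has ratio O(log n · log t) [1, 4]. The online submodular cover algorithm of [9] gives this ratio for all α: apply it to the sum, over all prefixes, of the coverage truncated at the required amount. Korman [11] gave an exponential-time ratio O(k log n) when the optimum is k. He also gave a conditional lower bound for efficient algorithms. Unconditional lower bounds are due to Doron-Arad and Naor [8] and to Levin [12]. The latter is Ω(log n · log t / (log log n + log log t)) for log² t ≤ n ≤ 2^t. We claim no improvement at α = 1.

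**Borrowed techniques.** Our multiplicative updates follow [1, 13], and the potential in Section 5.3 adapts [1]. The split into heavy and light elements, with a truncated covering inequality, comes from offline partial covering [3, 5, 10]. The enumeration step is Korman's idea [11]. Lemma A is Levin's colored-tree construction [12], with a larger branching factor and a variant of his amplification. What we add is the analysis of repairs, and the streams that force an algorithm to keep renewing its slack.

## 3 RELATIVE KEYS WITH TOLERANCE

We state the main theorem (Section 3.1) and then a lemma used by all our upper bounds (Section 3.2).

### 3.1 Problem and Complexity

**Problem statement.** The online relative key monitoring problem (ORKM) of [2] is as follows.

| | |
|---|---|
| Input | x₀, a bound α ∈ (0, 1], and a stream x₁, x₂, … with predictions |
| Output | after each x_t, a set E_t that is conformant at time t |
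| Constraint | coherence: E₁ ⊆ E₂ ⊆ ⋯ |
| Objective | minimize the size of each E_t |

**Competitiveness.** Call a set *persistent at time t* if it is conformant at every time s ≤ t. Let OPT_t be the least size of such a set. This is exactly the least |E_t| attainable by an offline algorithm for ORKM. An algorithm has *ratio* c if 𝔼|E_t| ≤ c · OPT_t on every stream fixed in advance.

For α = 1, OPT_t is the size of the smallest key relative to **I**_t. For α < 1 that smallest key can become empty later in the stream, so no coherent algorithm has a finite ratio against it.

Put

$$\xi_t=(\log t/\log n)^{1/3},\qquad \tau=\min\{t,\ n/\varepsilon\}.$$

**Theorem 1:** *(1) There is a randomized algorithm for* ORKM *that always returns coherent α-conformant keys and, for every α ∈ (0, 1] and every t, has ratio*

$$O\big(\log n\cdot\min\{\log 2t,\ \log(n/\varepsilon)+\xi_t\}\big).$$

*It takes time polynomial in n and t per arrival, and knows neither the stream length nor the optimum in advance.*

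*(2) Fix α₀ > 0. Let α ∈ [α₀, 1], let n be sufficiently large, and let n ≤ t ≤ 2^{n^{1/16}}. On streams of length t, every randomized algorithm for* ORKM *has ratio*

$$\Omega\left(\frac{\log n\,\log\tau}{\log\log\tau}+\Big(\frac{\log^2 n\,\log t}{\log\log t}\Big)^{1/3}\right),$$

*even if it knows t and has unlimited time. The constants depend only on α₀.* □

**Proof sketch:** Section 5.1 proves (1). For (2), we use up the tolerance with filler conflicts and present a hard covering game at rapidly growing multiplicities. At each scale the algorithm must either play the game or add a useless feature to gain slack. The full proof is in Appendix A. □

The upper bound is O(log n · (log 2τ + ξ_t)). Hence the two bounds differ by O(log log t) throughout the range of (2). If moreover α < 1 is fixed and log t ≥ log⁴ n, the upper bound is O((log² n · log t)^{1/3}), and the gap is only O((log log t)^{1/3}).

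### 3.2 The Gain of a Repair

Let E be nonconformant at time t. A *greedy feature* is one that covers the most conflicts of U_t(E). The number it covers is its *gain*, and adding it to E is a *repair*. The *surplus* of E over a set O is the number of conflicts so far that E covers and O misses. For fixed O, the surplus never decreases as E and the context grow.

**Lemma 2:** *At time t, let E be nonconformant and let O be conformant. Let g be the gain of a greedy feature, and z the surplus of E over O. Then*

$$g>\varepsilon t/n\qquad\text{and}\qquad |O|\,g\ \ge\ z+|U_t(E)|-b_t\ \ge\ z+1 .$$

**Proof:** There are more than εt conflicts in U_t(E), and each is covered by one of the n features. This gives the first inequality. The set O covers exactly z + |U_t(E)| − |U_t(O)| conflicts of U_t(E), and each of its features covers at most g of them. Since |U_t(O)| ≤ b_t < |U_t(E)|, the rest follows. □

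If E contains a set that was conformant at time t − 1, then |U_t(E)| ≤ b_t + 1. So one repair per arrival always suffices.

## 4 SUCCINCT KEYS FOR LARGE CONTEXTS

We begin with a stored context **I** that contains x₀. Algorithm SRK of [2] adds greedy features until its key is conformant. We let it return ∅ if ∅ is conformant. A key is *p-bounded* if its size is at most p times the minimum.

**Theorem 3:** *(1) Let μ = max{e, min{α|**I**|, αn/ε}}. Then* SRK *returns a (ln μ − ln ln μ + 3/2)-bounded α-conformant key.*

*(2) For fixed rational α ∈ (0, 1) and δ > 0, it is NP-hard to find a ((1 − δ) ln n)-bounded α-conformant key.* □

**Proof:** (1) Let N = |**I**|, let k ≥ 1 be the optimum, and put γ = max{1, εN/n}. Consider the excess D = |U_N(E)| − b_N. As x₀ is not a conflict, initially D < αN ≤ μγ. By Lemma 2, each step lowers D by at least max{D/k, γ}. So k steps suffice if k = 1 or k ≥ μ.

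Otherwise use −ln(1 − 1/k) ≥ 1/(k − 1/2). After ⌈(k − 1/2) ln(μ/k)⌉ steps we have D ≤ kγ, and k more steps finish. The ratio is thus at most

$$\ln\mu-\Big(\ln k+\frac{\ln\mu}{2k}\Big)+1+\frac{2+\ln k}{2k}.$$

The parenthesis is at least 1 + ln ln μ − ln 2. The last fraction is below 0.7 for k ≥ 2. This proves (1).

(2) For every δ′ > 0, approximating minimum dominating set on ν vertices within (1 − δ′) ln ν is NP-hard ([7], with the reduction of [6]). Given a graph, choose N with N − b_N = ν + 1. Create a feature for each vertex and b_N extra features. The context consists of x₀, one conflict for each closed neighborhood, and one singleton conflict for each extra feature.

A set with j extra features is conformant exactly when its vertices leave at most j vertices undominated. Replacing the extra features by these undominated vertices gives a dominating set that is no larger. Conversely, every dominating set is conformant. Finally, ln n = ln ν + O(1). □

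## 5 TOLERANCE WITH A DYNAMIC CONTEXT

We prove Theorem 1(1) (Section 5.1). We then treat deterministic algorithms, first in general (Section 5.2) and then with a known universe (Section 5.3). In each upper-bound proof we fix t, write k = OPT_t, and let O be a set of size k that is persistent at time t. All our algorithms return ∅ when k = 0, so we assume k ≥ 1.

### 5.1 Randomized Key Monitoring

**Algorithm.** Algorithm TSRK keeps a weight y_i for each feature. Write y(S) for the sum of the weights in S. A conflict s is *heavy* if y(S_s) ≥ 1, and *light* otherwise. At time t, let r be the number of light conflicts minus b_t, and let a_i be the number of light conflicts covered by feature i. These quantities always refer to the current weights. The sampling rate is

$$L_t=\big\lceil\min\{3\ln(t+1),\ \Lambda_t\}\big\rceil,\qquad \Lambda_t=4\ln(2n/\varepsilon)+2\ln\log 2t+\xi_t .$$

```
ALGORITHM 1: TSRK
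Initially E = ∅, y_i = 1/n, and θ_1, ..., θ_n are independent
and uniform in [0,1].
Upon the arrival of x_t:
1  while r > 0 and Σ_i y_i·min{1, a_i/r} < 18 do
2      y_i ← y_i·(1 + min{1, a_i/r}) for all i simultaneously
3  if ∅ is persistent then return ∅
4  if OPT_t ≤ j ≤ ξ_t for some j in {1, 2, 4, ...} then
5      take the least such j, and add to E the first
       persistent set in the order π_j
6  else
7      add R_t = {i : θ_i ≤ L_t·y_i} to E
8      if E is not conformant then add a greedy feature
9  return E
```

Here π_j is a uniformly random order of the nonempty sets of at most j features. It is drawn when first needed and then kept.

**Correctness and complexity.** The set E only grows, and line 5 or lines 7–8 make it conformant. If 1 ≤ j ≤ ξ_t, then j log n ≤ ξ_t³ log n = log t. So lines 4–5 examine at most n^j ≤ t sets for each j, and test them against the stored context. Lemma 4 below bounds the loop in lines 1–2. Hence the running time is polynomial.

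**Competitiveness.** The weights, and the branch taken at each time, depend on the stream alone. In particular they are independent of the thresholds θ_i.

**Lemma 4:** *Up to time t, line 2 is executed at most k log 2n times. Hence Σ_i y_i ≤ 1 + 18k log 2n.*

**Proof:** Consider an update at time s ≤ t. The set O misses at most b_s conflicts, so it covers at least r light ones. Hence Σ_{i∈O} min{1, a_i/r} ≥ 1, and the product of the weights in O at least doubles.

A weight grows only if its feature covers a light conflict, in which case the weight is below 1. So all weights stay below 2. The product starts at n^{−k} and stays below 2^k, which bounds the number of updates. Each update adds less than 18 to the total weight. □

**Lemma 5:** *Fix a time s at which line 7 is executed, and write L = L_s. Then R_s misses any given heavy conflict with probability at most e^{−L}. If r > 0, then R_s covers fewer than 2r light conflicts with probability at most e^{−L}.*

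**Proof:** Let X contain each feature i independently with probability 1 − e^{−y_i}. Since 1 − e^{−Ly_i} ≤ min{1, Ly_i}, we can couple R_s so that it contains the union of L independent copies of X. It is therefore enough to bound each failure probability for X by 1/e. For a heavy conflict this is immediate.

For the light conflicts, choose for each i a set Q_i of min{a_i, r} light conflicts covered by i. Let Z = |⋃_{i∈X} Q_i|. We have 1 − e^{−u} ≥ u/2 on [0, 1], and the loop has ended. Hence

$$\mathbb E Z\ \ge\ \tfrac12\sum_i y_i|Q_i|\ \ge\ 9r .$$

Reveal X in index order, and stop if the union reaches size 2r. The revealed part of the union has size below 3r. We stop with probability p = Pr[Z ≥ 2r]. Conditioned on any way of stopping, the unrevealed features contribute at most 𝔼Z in expectation. Thus 𝔼Z ≤ 3r + p·𝔼Z, which gives 1 − p ≤ 1/3 < 1/e. □

When L_t is much smaller than log t, the sample may miss many heavy conflicts. The next lemma shows that a few repairs compensate for all of them.

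**Lemma 6:** *The expected number of repairs up to time t is at most 1 + 2(k log 2n + L_t) + 12kξ_t ln n.*

**Proof:** Only times at which line 7 is executed matter. Let T ≤ t be the last of them, if there is one. The test in line 4 failed at time T, so

$$\xi_T<2\,\mathrm{OPT}_T\le 2k. \tag{1}$$

First consider times s with L_s ≥ 3 ln(s + 1). If neither kind of failure in Lemma 5 occurs, then R_s is conformant. So a repair at time s has probability at most (s + 1)e^{−L_s} ≤ (s + 1)^{−2}. These probabilities sum to less than 1.

The remaining times satisfy L_s ≥ Λ_s, and they exist only if ε > 0. Group them into *periods* according to the pair (y, L_s) used in line 7. Both entries are nondecreasing. Hence distinct periods span disjoint intervals, and by Lemma 4 there are at most k log 2n + L_t periods.

Fix a period with first time s₀, last time s₁ and rate L. Within it, the sample is a single set R, and no conflict changes from light to heavy. Put δ = e^{−L/2}. From L ≥ Λ_{s₁} we get

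$$\delta\le\frac{(\varepsilon/2n)^2}{\log 2s_1},\qquad e^{-L/4}\le\frac{\varepsilon}{2n},\qquad L\ge\xi_{s_1}. \tag{2}$$

Call the period *good* if, at each of its times s,

- (i) R misses at most b_s light conflicts, and
- (ii) R misses at most δs heavy conflicts.

*Periods are usually good.* Condition (i) is automatic when r ≤ 0. For each j ≥ 0, consider the first time in the period with r ∈ [2^j, 2^{j+1}). By Lemma 5, except with probability e^{−L}, the set R then covers at least 2^{j+1} light conflicts. These stay light and covered. So (i) holds at every time of the period with r in that range.

For (ii), consider the last time of the period in [2^j, 2^{j+1}). The expected number of heavy conflicts missed by then is at most 2^{j+1}e^{−L}. By Markov's inequality, the number exceeds δ2^j with probability at most 2δ. If it does not, (ii) holds at all times of the period in that range.

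Each argument involves at most log 2s₁ values of j. By (2), the period fails to be good with probability at most 3δ log 2s₁ ≤ 1/n. There are never more than n repairs, so this event contributes at most 1 to the expectation.

*In a good period, repairs are far apart.* Suppose that repairs occur at times s < s′ of the period. By Lemma 2, the first covers more than εs/n conflicts that R misses. By (ii) and (2), at most δs ≤ εs/(2n) of them are heavy. From then on, E covers more than εs/(2n) light conflicts that R misses. Just before the second repair, (i) and (ii) therefore give

$$b_{s'}<|U_{s'}(E)|\le b_{s'}-\frac{\varepsilon s}{2n}+\delta s' .$$

By (2), this forces s′ > s·e^{L/4}. Using L ≥ ξ_{s₁}, the number of repairs in the period is at most

$$1+\frac{4\ln(s_1/s_0)}{L}\ \le\ 1+4\int_{\ln s_0}^{\ln s_1}\Big(\frac{\ln n}{u}\Big)^{1/3}du .$$

Over all periods, the integral terms sum to at most 6(ln n)^{1/3}(ln T)^{2/3} = 6ξ_T² ln n. By (1), this is at most 12kξ_t ln n. Each period contributes at most 2 more in expectation. □

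**Proof of Theorem 1(1):** We bound the features added in lines 5, 7 and 8.

For line 5, fix j. A set that stops being persistent never becomes persistent again. List the nonempty sets of size at most j by how long they remain persistent, longest first. The ith set in this list can be chosen only if π_j places it before the previous i − 1 sets. This has probability 1/i. So the expected number of distinct sets chosen is at most 1 + j ln n, and each has at most j features. The values of j that are used are powers of two bounded by min{2k, ξ_t}. Thus line 5 adds O(kξ_t log n) features in expectation.

The sets R_s are nested. By Lemma 4, line 7 adds at most L_t(1 + 18k log 2n) features in expectation. Lemma 6 bounds line 8. Altogether,

$$\mathbb E|E_t|=O\big(k\log n\cdot(L_t+\xi_t)\big).$$

Finally, log 2t = 1 + ξ_t³ log n. So ξ_t ≤ log 2t and ln log 2t = O(ξ_t + log n). Therefore L_t + ξ_t = O(min{log 2t, log(n/ε) + ξ_t}). □

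### 5.2 Deterministic Key Monitoring

Tolerance also helps without randomness.

**Algorithm.** Algorithm DSRK works in *epochs* [T, 2T), for T = 1, 2, 4, …. It sets ℓ = 1 at the start of each epoch. When E is nonconformant, let U be the set of conflicts it misses. The algorithm makes a repair, say with gain g. If g ≤ T/ℓ, it also makes a *bulk step*. This assigns each conflict of U to one feature that covers it, adds the min{ℓ, n} features that receive the most conflicts, and doubles ℓ.

**Theorem 7:** *Let α < 1.*

*(1)* DSRK *satisfies |E_t| ≤ 30 √(n·OPT_t/ε) · log 2t. So its ratio is O(min{n, √(n/ε) · log 2t}).*

*(2) Fix α₀ > 0. If α ≥ α₀, n is sufficiently large and t ≥ n³, then every deterministic algorithm has ratio Ω(min{n, √(n/ε) · log t}). The constants depend only on α₀.* □

**Proof:** We prove (1) here and (2) in Appendix A.

After a repair with gain g, the next repair is at least g steps away. So, within an epoch and for one value of ℓ, at most ℓ repairs have gain above T/ℓ. At most one further repair and one bulk step follow. This adds at most 3ℓ features. The epoch therefore adds at most 6ℓ′ features, where ℓ′ is its final value of ℓ.

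Suppose ℓ′ ≥ 4, and put ℓ = ℓ′/4. Bulk steps took place with the values ℓ and 2ℓ. The first did not add every feature, so ℓ < n. It covered at least ℓ|U|/n > ℓεT/n conflicts of U. The set O covers at most kg ≤ kT/ℓ conflicts of U. Hence the surplus over O afterwards exceeds ℓεT/n − kT/ℓ.

The repair that triggers the second bulk step has gain at most T/(2ℓ). So Lemma 2 gives

$$\frac{kT}{2\ell}>\frac{\ell\varepsilon T}{n}-\frac{kT}{\ell}.$$

Thus ℓ² < 3nk/(2ε), and ℓ′ ≤ 5√(nk/ε). The last bound also holds when ℓ′ ≤ 2. There are at most log 2t epochs. □

### 5.3 Static Features with Any Conformity Bound

Now suppose, as in [2, Section 5.3], that all instances come from a universe of m ≥ 2 instances that is known together with its predictions. Let 𝒮 be the family of sets that its conflicts can have.

**Algorithm.** Put η = 1/(2⌈log m⌉). Algorithm USRK starts with y_i = 1/(2n) for each feature and w_S = 1 for each S ∈ 𝒮. Let Φ be the sum of w_S over the sets S disjoint from E. When E is nonconformant, USRK does the following.

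1. It makes a repair. Let D be the set of newly covered conflicts, let v_i be the fraction of D that feature i covers, and put p_i = y_i v_i.
2. It sets y_i ← y_i + ηp_i for all i, and w_S ← w_S(1 + p(S)) for all S. Here p(S) is the sum of p_i over S.
3. It adds one more feature, chosen to minimize Φ.

**Theorem 8:** *For every α ∈ (0, 1],* USRK *has ratio O(log m · log n + log t). If no instance arrives twice, the ratio is O(log m · log n).* □

**Proof:** We first show by induction that, between arrivals, Φ ≤ m and y(S) ≤ 1/2 + η log w_S for all S ∈ 𝒮. Both hold initially.

Together they give y(S) ≤ 1 for every S ∈ 𝒮 disjoint from E. So in step 1 the sum Σ_i p_i, which is the average of y(S_s) over s ∈ D, is at most 1. Then 1 + p(S) ≥ 2^{p(S)}, and the second invariant is preserved. If step 3 added feature i with probability p_i, each term of Φ would be multiplied in expectation by at most (1 + p(S))(1 − p(S)) ≤ 1. The best choice therefore preserves Φ ≤ m.

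A weight y_i grows only when it is at most 1, so it never exceeds 2. Each repair multiplies it by 1 + ηv_i ≥ 2^{ηv_i}. Hence the sum of v_i over all repairs is at most (log 4n)/η.

We now count two kinds of repairs. If O covers at least half of D, then Σ_{i∈O} v_i ≥ 1/2. This happens at most 2k(log 4n)/η times. Otherwise the surplus z over O grows by at least |D|/2, which is at least (z + 1)/(2k) by Lemma 2. Then z + 1 is multiplied by at least 2^{1/(2k)}. Since z ≤ t, this happens at most 2k log(t + 1) times.

Each repair accounts for at most two features. If no instance arrives twice, then t ≤ m. □

## 6 CONCLUSION

For a fixed conformity bound below 1, the cost of randomized monitoring grows with the cube root of log t, and the batch ratio has a bound independent of the context size. Tolerance also permits sublinear deterministic ratios when log t = o(√n).

Two questions remain. One is whether the factor (log log t)^{1/3} between our bounds for long streams can be removed. The other is whether the ratio of TSRK can be achieved without storing the context.

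## APPENDIX A: PROOFS

Both lower bounds divide the features into *core* and *filler* features. Position s of the stream is a *filler position* if b_s > b_{s−1}, and a *core position* otherwise. Among the first s positions, b_s are filler positions and ⌈αs⌉ are core positions.

A filler position holds a conflict whose set is a single filler feature. A core position holds a conflict whose set consists of core features. While the stream has this form, a set E is conformant exactly when

$$\#\{\text{core conflicts missed by }E\}\ \le\ \#\{\text{filler conflicts covered by }E\}. \tag{3}$$

If a construction ends before time t, we append instances that are not conflicts. Any set that covers all core conflicts is persistent. Position 1 is a core position, so OPT_t ≥ 1.

### Proof of Theorem 1(2)

We use the following game, adapted from Levin [12], whose tree is the case β = 1. A set E *hits* a family if it intersects every member.

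**Lemma A:** *Let h and β be integers with 16 ≤ h ≤ n^{1/16} and 1 ≤ β ≤ log h. Put d = 2^β, P = ⌊log n/(16 log h)⌋ and B = Phβ. There is a random sequence of B families of nonempty sets, over at most n/2 features, with these properties.*

*(a) Each family has fewer than (6d)^h members.*

*(b) Some set of 2h features hits all the families.*

*(c) Suppose that a player sees the families one at a time and grows a set E. After each family, the player pays a fine of h unless E hits it. Then the final |E| plus the total of the fines has expectation at least Bh/8.*

**Proof:** *The colored tree.* Take the complete d-ary tree of depth 2h. Its nodes at depth l are the bit strings of length lβ. Call a set of non-root nodes *closed* if it contains all non-root ancestors of its members. A closed set of size s ≥ 1 is determined by scanning, in breadth-first order, the children of the root and of its members. So the number of such sets is at most $\binom{d(s+1)}{s}\le(6d)^s$.

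Color the nodes independently and uniformly with q = h⁸ colors. A given set of s ≤ h³ nodes gets fewer than s/2 colors with probability at most 2^s(s/q)^{s/2} ≤ (2h^{−5/2})^s. Since d ≤ h and Σ_{s≥1}(12h^{−3/2})^s < 1, we can fix a coloring χ such that

$$\text{every closed set of size } s\le h^3 \text{ has at least } s/2 \text{ colors.} \tag{4}$$

*Features.* The features are the pairs (l, c) with 1 ≤ l ≤ 2h and c ∈ {1, …, q}^P. There are at most 2h√n ≤ n/2 of them.

The game has P phases. Phase p has an independent uniform *hidden leaf*, whose ancestor at depth l is denoted by $v_l^p$. In phase p, the *class* of a node u of depth l consists of the features (l, c) with

$$c_p=\chi(u)\qquad\text{and}\qquad c_{p'}=\chi(v_l^{p'})\ \text{ for all }p'<p .$$

Let O consist of the 2h features $\big(l,(\chi(v_l^1),\dots,\chi(v_l^P))\big)$. In every phase, O meets the class of every non-root node on the path to the hidden leaf.

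*Families.* A phase has rounds j = 0, …, hβ − 1. A node is *open* in round j if it has more than j bits and starts with the first j bits of the hidden leaf. The open nodes form a forest of at most d trees, whose roots have depth at most h.

Call a set W of open nodes *initial* if it contains all open ancestors of its members. Its *boundary* consists of the open nodes u ∉ W for which W ∪ {u} is initial. The family of round j has one set for each initial W with |W| < h, including W = ∅. This set is the union of the classes of the boundary nodes of W.

The count for closed sets applies to initial sets too, and gives (a). The hidden path has more than h open nodes, and the first of them outside W lies in the boundary of W. So O hits every family, which gives (b).

*Cost.* We show that after round j there is an initial set W_j of h nodes whose classes all meet E. If E hits the family, start from W = ∅ and repeatedly add a boundary node whose class meets E. Otherwise take any initial path of h nodes. For the analysis only, replace the fine by adding one feature from each of its classes to E. It suffices to bound the size of this enlarged E.

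Make these choices by a fixed rule that uses only the player's coins, the earlier hidden leaves and the first j bits of the current one. The next bit is then independent of W_j, and each node of W_j disagrees with it with probability 1/2. A node that disagrees is never open again in this phase. Hence V = ⋃_j W_j has expected size at least h²β/2.

The union of V with the non-root nodes of the hidden path is closed, and has size at most h²β + 2h ≤ h³. By (4), V has at least |V|/2 − 2h colors that do not occur on those path nodes. Each such color is the coordinate c_p of some feature (l, c) ∈ E. For this feature, p is the first coordinate in which it differs from the feature of O at depth l. So no feature is counted twice, within a phase or across phases. As hβ ≥ 16, the expected total is at least

$$P(h^2\beta/4-2h)\ \ge\ Ph^2\beta/8\ =\ Bh/8 .\qquad\square$$

We now turn the game into a stream in two ways. The features of the game are the core features, and the remaining features, at least n/2 of them, are fillers. The core part of the key of any ORKM algorithm, taken after each family has been presented, defines a player.

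In both streams we show that the number of filler features in the final key is at least the total of the fines. Lemma A then gives 𝔼|E_t| ≥ Bh/8, while OPT_t ≤ 2h. By averaging, the ratio is at least B/16 on some fixed stream. We will use P ≥ log n/(32 log h).

**The first term.** Take β = 1 and h = ⌊(log τ)/8⌋. Since n ≤ τ ≤ t, this h is admissible for large n. Present the families in order at the core positions, repeating each set Bh times. Give every filler position its own filler feature.

We have B ≤ log² τ and 12^h ≤ √τ. So for large n the stream has length at most B²h·12^h/α ≤ τ/2 ≤ t. It uses at most ετ/2 ≤ n/2 filler features.

If the player is ever fined, the key misses at least Bh core conflicts at that moment. By (3), it then contains at least Bh filler features. This is at least the total of all possible fines. Hence the ratio is at least B/16 = Ω(log n · log τ / log log τ).

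**The second term.** Let h be a power of two, to be chosen below, and take β = log h. Then

$$(h\log n)/32\ \le\ B\ \le\ (h\log n)/16 .$$

Present each family in h consecutive *blocks*. A block that starts after T positions of the stream presents each set of the family T + 1 times. All filler positions of a block use one filler feature that belongs to that block alone. This needs at most Bh ≤ n/2 filler features.

Suppose that the player is fined for a family. By coherence, the key fails to hit this family at the end of each of its h blocks. Consider one of these blocks, starting after T positions. At its end the key misses at least T + 1 core conflicts. By (3), it covers at least T + 1 filler conflicts, and one of them must lie in this block. So the key contains the filler features of all h blocks, and these pay the fine.

It remains to bound the length. Suppose that a block for a family of N sets extends the stream from length T to length T′. Then αT′ ≤ T + N(T + 1). By (a),

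$$T'+1\ \le\ (T+1)(N+1)/\alpha\ \le\ (T+1)(6h)^h/\alpha .$$

There are Bh blocks. So the logarithm of the total length is at most

$$Bh\big(h\log 6h+\log(1/\alpha)\big)\ \le\ C\,h^3\log h\,\log n ,$$

where C ≥ 1 depends only on α₀.

Suppose that ξ_t³ ≥ 4·16³·C. Choose the largest power of two h with Ch³ log h ≤ ξ_t³. Then 16 ≤ h ≤ log t ≤ n^{1/16}, the stream has length at most t, and h = Ω(ξ_t/(log log t)^{1/3}). The ratio is at least

$$\frac{B}{16}\ \ge\ \frac{h\log n}{512}\ =\ \Omega\left(\Big(\frac{\log^2 n\,\log t}{\log\log t}\Big)^{1/3}\right).$$

For smaller ξ_t, the second term of the theorem is O(log n) and is absorbed by the first. Taking the larger of the two bounds completes the proof. □

### Proof of Theorem 7(2)

By ignoring up to three features, assume that 4 divides n. Use n/2 core features and n/2 filler features. Fix a deterministic algorithm. As long as |E_{s−1}| < n/4, fill position s as follows.

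- At a core position, let S_s be the set of all core features outside E_{s−1}.
- At a filler position, use a filler feature outside E_{s−1} that has been used least often so far.

The core sets are nested and nonempty, so OPT_t = 1. If |E_t| ≥ n/4, we are done. Assume otherwise.

More than n/4 filler features are always available. So by time s each has been used at most 4εs/n + 1 times, and none is used again after it enters the key.

Let f_i and c_i be the numbers of filler and core features added during the epoch [2^i, 2^{i+1}). Put J_i = Σ_{j≤i} 2^{j−i} f_j. During epoch i, the number of filler conflicts that the key covers is at most

$$z_i=8\varepsilon J_i2^i/n+n/4 .$$

Consider any ⌊z_i⌋ + 1 consecutive core positions of the epoch. The algorithm must add a core feature at some time from the first of them to the last. Otherwise it would miss all of them and violate (3).

A complete epoch has at least α2^i − 1 core positions. If 2^i ≥ n², then z_i + 1 ≤ 2^i(8εJ_i + 1)/n. Therefore

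$$c_i\ \ge\ \frac{\alpha2^i}{z_i+1}-2\ \ge\ \frac{\alpha n}{8\varepsilon J_i+1}-2 .$$

Let ℓ = min{n, √(n/ε)}, so that ℓ ≥ √n. If J_i ≤ ℓ, then 8εJ_i + 1 ≤ 9n/ℓ, and so c_i ≥ αℓ/9 − 2. In every case, J_i + c_i = Ω(ℓ) for large n.

Since t ≥ n³, there are Ω(log t) complete epochs with 2^i ≥ n². Also Σ_i J_i ≤ 2Σ_i f_i. Summing over these epochs gives |E_t| = Ω(ℓ log t), which proves the claim. □
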